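\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{A conductance criterion for Dyson statistics in unitary matrices with random channel phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}
We consider an arbitrary $N\times N$ scattering or Floquet matrix in which the only randomness is one independent uniform phase per channel. Its transition probabilities define a classical resistor network and a dimensionless conductance $g$. We prove that if $g\ge(\ln N)^{12}$ and the matrix is symmetric, then as $N\to\infty$ the eigenphases have the local statistics of Dyson's circular orthogonal ensemble and the eigenvector intensities follow the Porter--Thomas law. The same holds with the unitary ensemble if, in place of symmetry, a parameter measuring time reversal breaking is also at least $(\ln N)^{12}$. The result applies to the random phase kicked rotor on $N$ states for kick strengths between $\sqrt N(\ln N)^7$ and a small multiple of $N$. The insulating regime is not treated.
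\end{abstract}
\newpage

The eigenphases of the scattering matrix of a chaotic or metallic sample \cite{Blumel,Jalabert}, and the quasienergies of a strongly kicked system \cite{Izrailev}, are observed to be correlated like the eigenvalues of Dyson's circular ensembles \cite{Dyson,Mehta}. These ensembles are defined by an invariance under the whole unitary group, which such systems do not have. What a physical system does supply is a fixed unitary matrix and one rapidly varying phase per channel, acquired along a lead or between two kicks.

Whether these phases suffice to produce Dyson's statistics depends on localization. Muttalib and Ismail \cite{MI} modeled its effect by a weight on the circle. They suggested that the parameter of the weight could be related to a conductance, so that the Wigner distributions return when this conductance grows with $N$. For matrices with random phases, a criterion of this kind, in the spirit of Thouless \cite{Thouless}, was conjectured by Tanner \cite{Tanner}. It is supported by nonrigorous supersymmetry calculations for the kicked rotor \cite{AZ} and for quantum graphs \cite{GA}. Existing proofs of universality use randomness in the off-diagonal elements, as for band matrices with independent entries and width at least $N^{1/2+\epsilon}$ \cite{YY}, or for random graphs \cite{BH}. With diagonal disorder alone, a recent preprint \cite{OA} obtains absolutely continuous spectrum for the weakly disordered Anderson model in three or more dimensions, which is a statement about spectral type. We know of no proof of Dyson statistics for the random phase model, even when the fixed matrix is the discrete Fourier transform.

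In this paper we prove the conductance criterion, up to logarithmic factors, without assuming any spatial structure. We close the channels one at a time in a random order and show that the resistances of the network barely increase. We then show that the wave amplitudes in the closed channels become Gaussian. This forces the scattering matrix of a few open channels to have Dyson's distribution, and that in turn determines the eigenphases of the full matrix.

Several ingredients are borrowed. Phase averaging of composed scatterers goes back to \cite{ATAF}, and the closing operation is the projection studied in \cite{Neretin}. Elimination in random order, controlled by a matrix martingale, was introduced for graph Laplacians by Kyng and Sachdeva \cite{KS}. Our moment recursion plays the role of the eigenvector moment flow of \cite{BY}. The recovery of extreme eigenvalues from small submatrices follows the ideas of \cite{BO,KG}.

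Let us first consider a symmetric barrier with reflection amplitude $r$ and transmission amplitude $t\ne0$. Terminate its second lead by a mirror that returns the wave with a phase factor $z$. The amplitude reflected into the first lead becomes
$$
r+t^2z+t^2rz^2+\dots=r+\xi t^2,\qquad \xi=\frac{z}{1-zr}.
$$
If $z$ is uniform on the circle, the mean amplitude is still $r$. The mean intensity is $|r|^2+|t|^4/(1-|r|^2)$, the classical sum over bounces. Both facts persist for any number of channels: when a channel is closed, amplitudes are martingales and intensities obey Kirchhoff's rules on average. Localization can only come from the accumulated fluctuations about these rules. We will see that unitarity makes the fluctuations small when the conductance is large.

We now define the model. Let $S$ be a deterministic $N\times N$ unitary matrix, let $\zeta_1,\dots,\zeta_N$ be independent and uniform on the unit circle, and put
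\begin{equation}
U=ZSZ,\qquad Z=\mathrm{diag}(\zeta_x),\qquad z_x=\zeta_x^2. \tag{1}
\end{equation}
The Floquet matrix $Z^2S$ has the same eigenphases and eigenvector intensities as $U$. Define
\begin{equation}
P_{xy}=|S_{xy}|^2,\qquad Q_{xy}=S_{xy}\overline{S_{yx}}. \tag{2}
\end{equation}
The matrix $P$ is doubly stochastic, $Q$ is Hermitian, and both have norm at most one. For a matrix $T$ we write $\re T=(T+T^*)/2$. Then $L=1-\re P$ is the Laplacian of the network with conductances $(P_{xy}+P_{yx})/2$. We define the {\it conductance} $g$ as the largest number in $(0,N]$ such that
\begin{equation}
\langle b,L^{-1}b\rangle\le\|b\|_2^2+g^{-1}\|b\|_1^2\qquad\hbox{whenever }\sum_xb_x=0, \tag{3}
\end{equation}
with $g=0$ if the network is disconnected. The left side is the power dissipated when currents $b_x$ are injected. The first term on the right is the power dissipated in unit contact resistances, so $1/g$ measures the resistance of the bulk. The breaking of time reversal symmetry is measured by
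\begin{equation}
\tau=N\,(1-\hbox{largest eigenvalue of }Q), \tag{4}
\end{equation}
which vanishes when $S$ is symmetric. Finally, if the channels in a set $B$ are left open and those in its complement $A$ are closed, the resulting scattering matrix is
\begin{equation}
U^B=U_{BB}+U_{BA}GU_{AB},\qquad G=(1-U_{AA})^{-1}. \tag{5}
\end{equation}
The inverse exists almost surely, since $\det(1-U_{AA})$ is a polynomial in the phases with constant term one.

\medskip\noindent{\bf Theorem.} {\it Consider a sequence of unitary matrices $S$ of size $N\to\infty$ with $g\ge(\ln N)^{12}$. Assume either that all of them are symmetric, and put $\beta=1$, or that all satisfy $\tau\ge(\ln N)^{12}$, and put $\beta=2$. Then the following hold for the matrices (1).

(i) Fix $k$, and let $K$ be a list of $k$ distinct channels chosen uniformly at random. Then $U^K$ converges in distribution to the $k\times k$ circular ensemble of index $\beta$.

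(ii) Let $\theta_j\in(-\pi,\pi]$ be the eigenphases of $U$. The point process $\{N\theta_j/2\pi\}$ converges in distribution to $\mathrm{Sine}_\beta$, the limit at unit density of the circular ensemble. All joint moments of the numbers of points in bounded intervals converge as well, and in particular the number variance does.

(iii) Let $\phi$ be a uniformly chosen normalized eigenvector of $U$, and let $x_1,\dots,x_k$ be independent uniform channels, with $k$ fixed. Then the intensities $N|\phi(x_i)|^2$ converge jointly in distribution to independent Porter--Thomas variables $\chi^2_\beta/\beta$.}

\medskip
The main example is the kicked rotor,
\begin{equation}
S_{xy}=\frac1N\sum_{\vartheta}e^{-iwV(\vartheta)}e^{i(x-y)\vartheta},\qquad \vartheta=\frac{2\pi j}{N},\quad 0\le j<N. \tag{6}
\end{equation}
Its localization length is expected to be of order $w^2$ \cite{Izrailev}. The lower limit below is therefore the predicted one, up to the logarithm.

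\medskip\noindent{\bf Corollary.} {\it Let $V$ be a real trigonometric polynomial with least period $2\pi$. There is $c_V>0$ such that, for $\sqrt N(\ln N)^7\le w\le c_VN$, conclusions (i)--(iii) hold for (6) with $\beta=1$ if $V$ is even, and with $\beta=2$ if $V(\vartheta)\not\equiv V(q-\vartheta)$ for every $q$.}

\medskip
We begin the proof with the algebra of closing channels. Consider the vectors $f$ with $(Uf)_A=f_A$. They satisfy $f_A=GU_{AB}f_B$ and $(Uf)_B=U^Bf_B$. It follows that $U^B$ is unitary, and that channels may be closed in stages and in any order. Moreover $U^B=Z_BS^BZ_B$, where $S^B$ does not involve the phases in $B$. Thus $U^B$ is again of the form (1), and $S^B$ is symmetric if $S$ is.

Call $Z_Bf_B$ the incoming and $\bar Z_B(Uf)_B$ the outgoing amplitude of $f$. Let $\psi_x$ and $\chi_x$ be the values of $f_A$ when the incoming, respectively the outgoing, amplitude is the basis vector $e_x$. The matrices with these columns satisfy
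\begin{equation}
\psi=GZ_AS_{AB},\quad \chi=G^*\bar Z_A(S_{BA})^*,\quad \psi=\chi S^B,\quad \psi\psi^*=G+G^*-1. \tag{7}
\end{equation}
The second formula follows from $f=U^*(Uf)$, and the last from $U_{AB}U_{AB}^*=1-U_{AA}U_{AA}^*$. For symmetric $S$ we have $\chi=\bar\psi$.

To close one more channel $u$ is to require that its incoming amplitude equal $z_u$ times its outgoing amplitude. Writing $S$ for the current matrix $S^B$, and using primes for the new quantities, we get
\begin{equation}
S'_{xy}=S_{xy}+\xi S_{xu}S_{uy},\quad \psi'_x=\psi_x+\xi S_{ux}\psi_u,\quad \chi'_x=\chi_x+\bar\xi\,\overline{S_{xu}}\chi_u, \tag{8}
\end{equation}
where $\xi=z_u/(1-z_uS_{uu})$ and the last two formulas hold on the previously closed channels. Let $\E_z$ denote the average over $z_u$. If $P_{uu}<1$, then
\begin{equation}
\E_z\xi=\E_z\xi^2=0,\quad \E_z|\xi|^2=\frac1{1-P_{uu}},\quad |\xi|^2(1-P_{uu})=1+2\re(\xi S_{uu}). \tag{9}
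\end{equation}

We will also use the Hermitian matrix $H=-i(1+U)(1-U)^{-1}$, whose eigenvalues are $\cot(\theta_j/2)$. Block inversion of $1-U$ and (7) give
\begin{equation}
H_{BB}=-i\,\frac{1+U^B}{1-U^B},\qquad H_{AA}=-i(G-G^*)+\psi Z_BH_{BB}\bar Z_B\psi^*. \tag{10}
\end{equation}

For any matrix of the form (1), the number $\mathcal N$ of eigenphases in an arc of length $2\pi s/N$ satisfies
\begin{equation}
\E\mathcal N=s,\qquad \E[\mathcal N(\mathcal N-1)\cdots(\mathcal N-j+1)]\le s^j. \tag{11}
\end{equation}
The argument is that of \cite{CGK}. Write $\mathcal N=\sum_x\mathcal N_x$, where $\mathcal N_x$ is the spectral measure of the arc for the vector $e_x$. For $t\ge1$ the polynomial $(U^t)_{xx}$ is divisible by $z_x$, so the average of $\mathcal N_x$ over $z_x$ alone is $s/N$. Resampling $z_x$ is a perturbation of rank one of $Z^2S$. Hence $\mathcal N-1$ is at most the count for the resampled matrix, which is independent of $z_x$. Induction on $j$ gives (11). In particular the spectrum is almost surely simple.

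We now close the channels in a uniformly random order, independent of the phases. Let $B_m$ be the open set when $m$ channels remain. We call this {\it level} $m$ and put $S^{(m)}=S^{B_m}$. For $T=P$ or $T=Q$, computed from $S^{(m)}$, define the resistance form
$$
\R_m(b)=\sup_a\,\{2\re\langle a,b\rangle-\langle a,(1-\re T)a\rangle\}.
$$
We consider it on the space $\mathcal H_m$ of vectors supported in $B_m$, with the extra condition $\sum b_x=0$ when $T=P$. If it is finite there, it equals $\langle b,(1-\re T)^{-1}b\rangle$. We state the basic estimate under slightly more general hypotheses than (3), because we will apply it twice.

\medskip\noindent{\bf Lemma 1.} {\it For every $C_0$ there is $C_1$ with the following property. Let $\ell=\ln N$ and $\ell^{12}\le g_0\le N$. Suppose that for all $x$ and all $b\in\mathcal H_N$,
\begin{equation}
\sum_y(P_{xy}^2+P_{yx}^2)\le\frac{C_0}{g_0},\qquad \R_N(b)\le1.03\|b\|_2^2+\frac{C_0}{g_0}\|b\|_1^2, \tag{12}
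\end{equation}
with $T=P$. Put $\epsilon_m=1/g_0+1/m$ and $\Delta_{xy}=S^{(m)}_{xy}-S_{xy}$. Then with probability tending to one as $N\to\infty$, uniformly in $S$, at every level $m\ge\ell^{12}$:

(a) $\R_m\le1.01\,\R_N$ on $\mathcal H_m$;

(b) every row sum and column sum of $|\Delta_{xy}|^4$ is at most $C_1\epsilon_m$;

(c) $|\Delta_{xy}|^2\le\ell^3\epsilon_m$ for all $x,y\in B_m$.

\noindent If (12) also holds for $T=Q$, then so does (a).}

\medskip
The proof uses Freedman's inequality for matrices \cite{Tropp}. It states that if Hermitian $d\times d$ martingale differences have norm at most $R$, and the sum of the conditional expectations of their squares has norm at most $\sigma^2$, then some partial sum has norm at least $t$ with probability at most $2d\exp[-t^2/(2\sigma^2+2Rt/3)]$.

Call a level good if (a)--(c) hold there, for both choices of $T$ when both are assumed. Level $N$ is good. We stop all processes at the first level that is not good, so that every step starts from a good level. A process attached to given channels is also stopped when one of them is closed. In a step from level $m$ we write $S,P,T,B,\R,\epsilon$ for the current quantities and $P^0$ for the initial $P$. The channel $u$ is uniform in $B$, and $\E_m$ denotes the average over $u$ and $z_u$. Constants $C,c$ may depend on $C_0,C_1$, and $N$ is large.

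By (12) and (b),
\begin{equation}
\sum_y(P_{xy}^2+P_{yx}^2)\le C\epsilon,\qquad \max_{x,y}P_{xy}\le C\epsilon^{1/2}\le C\ell^{-6},\qquad|\xi|\le2. \tag{13}
\end{equation}
Taking $a=b$ in the definition of $\R$ and using (a), we also have
\begin{equation}
\re\langle b,Tb\rangle\le\R(b)-\|b\|_2^2\le0.041\|b\|_2^2+\frac{2C_0}{g_0}\|b\|_1^2,\qquad b\in\mathcal H_m. \tag{14}
\end{equation}

We first consider (a). Put $\tilde S=S$ if $T=P$, and let $\tilde S$ be the transpose of $S$ if $T=Q$. Then $T_{xy}=S_{xy}\overline{\tilde S_{xy}}$, and $\tilde S$ obeys the same rule (8) as $S$. In this part $L$ stands for $1-\re T$. By (8) and (9),
$$
\E_zT'_{xy}=T_{xy}+\frac{T_{xu}T_{uy}}{1-T_{uu}},
$$
so $1-\E_zT'$ is a Schur complement of $1-T$. Its quadratic form at a vector $a$ on $B\setminus\{u\}$ therefore equals that of $1-T$ at one particular extension of $a$. Define $\hat L$ on $B\setminus\{u\}$ by $\langle a,\hat La\rangle=\min_{a_u}\langle a,La\rangle$. Then
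$$
L'\ge\hat L-X,\qquad X=\re(T'-\E_zT').
$$
The resistance form of $\hat L$ is the restriction of $\R$ to $\mathcal H_{m-1}$.

The essential point is that the fluctuation $X$ acts only on gradients. For a vector $a$ on $B$ put
$$
d_y=S_{uy}a_y-\tilde S_{uy}a_u,\qquad \tilde d_y=\overline{\tilde S_{uy}}\,a_y-\overline{S_{uy}}\,a_u.
$$
Insert these into (8) and use the orthogonality of the rows $x\ne u$ and $u$. This gives
\begin{align*}
\sum_{y\ne u}(T'-\E_zT')_{xy}a_y={}&(|\xi|^2-\E_z|\xi|^2)\,T_{xu}\sum_{y\ne u}\overline{\tilde S_{uy}}\,d_y\\
&+\xi S_{xu}\sum_{y\ne u}\overline{\tilde S_{xy}}\,d_y+\bar\xi\,\overline{\tilde S_{xu}}\sum_{y\ne u}S_{xy}\tilde d_y.
\end{align*}
Indeed, the remaining terms add up to $a_uT_{xu}[|\xi|^2(1-P_{uu})-1-2\re(\xi S_{uu})]$, which is zero by (9).

The right side has the form $S_{xu}f_x+\overline{\tilde S_{xu}}\tilde f_x$, with $\|f\|_2^2+\|\tilde f\|_2^2\le C(\|d\|_2^2+\|\tilde d\|_2^2)$. The adjoint of $T'-\E_zT'$ is treated by replacing $S,\tilde S,\xi$ with $S^*,\tilde S^*,\bar\xi$. Let $\mathcal E_u(a)$ be the sum of the squared norms of the four gradients so obtained. Expanding the squares shows that
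$$
\sum_u\mathcal E_u(a)=8\langle a,La\rangle.
$$
Extend $X$ by a zero row and column at $u$. By (13) and the Cauchy--Schwarz inequality, $\|Xa\|_2^2\le C\ell^{-6}\mathcal E_u(a)$ and $\|Xa\|_1^2\le C\mathcal E_u(a)$. When $T=P$, both $T'$ and $\E_zT'$ are doubly stochastic, so $X$ annihilates constants. Thus $Xa\in\mathcal H_{m-1}$ in both cases, and (a) and (12) yield
\begin{equation}
\R(Xa)\le C\ell^{-6}\mathcal E_u(a). \tag{15}
\end{equation}

Choosing $a_u$ to minimize $\langle a,La\rangle$ in (15), we see that $J=\hat L^{-1/2}X\hat L^{-1/2}$ has norm at most $C\ell^{-3}$ on $\mathcal H_{m-1}$. Hence $(1-J)^{-1}\le1+J+2J^2$. For $b\in\mathcal H_{m-1}$, the vector $\hat L^{-1}b$ is the restriction of $h=L^{-1}b$, up to a constant when $T=P$. We conclude that
\begin{equation}
\R'(b)\le\R(b)+Y(b)+D(b),\qquad Y(b)=\langle h,Xh\rangle,\quad D(b)=C\ell^{-6}\mathcal E_u(h). \tag{16}
\end{equation}

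The forms $Y$ and $D$ make sense on all of $\mathcal H_m$. Regard $\mathcal H_N$ as a Hilbert space with squared norm $\R_N$. Compose $Y$ and $D$ with the orthogonal projection onto $\mathcal H_m$, and identify them with Hermitian operators. Since $|\langle h_1,Xh_2\rangle|^2\le\R(b_1)\R(Xh_2)$, we obtain from (a) and (15)
$$
\E_mY=0,\qquad Y^2\le CD,\qquad 0\le D\le C\ell^{-6},\qquad \E_mD\le C\ell^{-6}/m.
$$
The martingale differences $Y+D-\E_mD$ therefore have $R=C\ell^{-3}$ and $\sigma^2=C\ell^{-5}$, and $\sum_m\E_mD\le C\ell^{-5}$. By Freedman's inequality, all partial sums of $Y+D$ have norm at most $0.01$, except with probability $2Ne^{-c\ell^3}$. Summing (16) gives (a) up to and including the stopping level.

Next we consider (c). By (8), $\Delta_{xy}$ is a martingale. By (13) its increments are at most $C\epsilon^{1/2}$, and their conditional variances are at most $(4/m)\sum_uP_{xu}P_{uy}\le C\epsilon/m$. Since $\epsilon$ increases as channels are closed, down to level $m$ we have $R=C\epsilon_m^{1/2}$ and $\sigma^2=C\epsilon_m\ell$. Applying Freedman's inequality to the real and imaginary parts, we find that (c) fails for given $x,y,m$ with probability at most $4e^{-c\ell^{3/2}}$.

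For (b) it is enough to treat a row $x$, since columns follow by transposition. Put $\pi_y=|\Delta_{xy}|^2$ and $r=\sum_y\pi_y^2$, and note that $\|\pi\|_1\le4$. With $\delta_y=\xi S_{xu}S_{uy}$, H\"older's inequality and (13) give, for $u\ne x$,
$$
r'-r=-\pi_u^2+\sum_{y\ne u}\Big[4\pi_y\re(\bar\Delta_{xy}\delta_y)+4\pi_y|\delta_y|^2+2\re(\bar\Delta_{xy}^2\delta_y^2)\Big]+O(|S_{xu}|^3\epsilon).
$$
Here the terms of degree $j$ in $\delta$ are $O(|S_{xu}|^j\epsilon)$. By (c), $\pi_u^2\le2\ell^{-6}\epsilon$, and so $|r'-r|\le C\ell^{-3}\epsilon$. The matrix $S$ with its diagonal removed has norm at most two. Using this for the term linear in $\delta$, we get
$$
m\,\E_m(r'-r)^2\le C\Big[\sum_u\pi_u^4+\max_uP_{xu}\sum_y\pi_y^3+\epsilon^2\sum_uP_{xu}^2\Big]\le C\ell^{-3}\epsilon^2.
$$
Hence the martingale part of $r$ stays within $\epsilon_m$ of zero down to level $m$, except with probability $2e^{-c\ell^2}$.

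By (9) the drift satisfies
$$
m\,\E_m(r'-r)\le-r+5\sum_{u,y}P_{xu}P_{uy}\pi_y+\epsilon.
$$
Since $P_{xu}\le2\pi_u+2P^0_{xu}$, the double sum is at most $2\langle\pi,P\pi\rangle+2(C_0\epsilon r)^{1/2}$. Applying (14) to $\pi$ minus its mean, we get
$$
\langle\pi,P\pi\rangle\le0.041\,r+128\,C_0/g_0+16/m.
$$
Therefore $m\,\E_m(r'-r)\le-r/2+C_2\epsilon$, where $C_2$ depends only on $C_0$. The drift is thus negative whenever $r>2C_2\epsilon$. The process starts at zero. Counting from the last time at which $r\le2C_2\epsilon_m$, we find $r\le(2C_2+3)\epsilon_m$ at level $m$. We choose $C_1=2C_2+3$.

A union bound over $x,y,m$ now shows that, with probability tending to one, the process is never stopped by a level that is not good. This proves Lemma 1.

\medskip
We next verify (12) under the assumptions of the theorem, with $g_0=(\ln N)^{12}$ and with $1.01$ in place of $1.03$. Apply (3) to $e_x$ minus its mean, and use $t/(1-t)\ge t+t^2/2$ for $-1\le t<1$. This gives
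$$
P_{xx}+\frac12\sum_y(\re P)_{xy}^2\le\frac4g+\frac3{2N},
$$
and hence the first part of (12). For $T=P$ the second part is (3).

For $T=Q$ and $\beta=2$, put $\gamma=\tau/(100N)$. Then $(1-Q)^{-1}\le1.01(1+\gamma-Q)^{-1}$. Since $|Q_{xy}|\le(\re P)_{xy}$, the Neumann series and (3) give
$$
\langle b,(1+\gamma-Q)^{-1}b\rangle\le\langle|b|,(1+\gamma-\re P)^{-1}|b|\rangle\le\|b\|_2^2+\Big(\frac4g+\frac{100}\tau\Big)\|b\|_1^2.
$$

We may therefore apply Lemma 1 down to level $M=\lceil(\ln N)^{12}\rceil$. By (a) and (b), with probability tending to one $S^{(M)}$ satisfies (12) with both $N$ and $g_0$ replaced by $M$, and with an absolute constant $C_0$. In particular its squared entries are $O(M^{-1/2})$. Apply Lemma 1 again to this matrix, and put
$$
n=\lfloor\sqrt M\rfloor,\qquad m_*=\lceil e^{\sqrt{\ln n}}\rceil,\qquad\lambda=(\ln n)^4.
$$
By (c), (14) and $\|b\|_1^2\le m\|b\|_2^2$, with probability tending to one every level $m_*\le m\le n$ satisfies
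\begin{equation}
\max_{x,y}P_{xy}\le\lambda/m,\qquad\re\langle b,Tb\rangle\le\|b\|_2^2/10\quad(b\in\mathcal H_m). \tag{17}
\end{equation}
This holds for $T=P$, and also for $T=Q$ if $\beta=2$. Note that $m_*$ grows faster than any power of $\lambda$ and more slowly than any power of $n$.

We now turn to the amplitudes in the closed channels. Until the end of the proof of (i) we apply (5), (7) and (10) to the matrix $U^{B_n}$ of size $n$. Let $W$ be the set of the first $\nu=\lfloor n^{1/4}\rfloor$ channels closed after level $n$. At levels $m\le n-\nu$ we keep only those rows of $\psi$ and $\chi$ that are indexed by $W$.

Consider two distributions for a row vector $\omega$ indexed by $W$. Under $\mu_1$ it is a uniformly chosen basis vector. Under $\mu_2$ its components are independent centered Gaussians of variance $1/\nu$, real if $\beta=1$ and circularly symmetric complex if $\beta=2$. Thus $\omega\psi$ is a random row of $\psi$ under $\mu_1$, and a Gaussian vector under $\mu_2$.

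\medskip\noindent{\bf Lemma 2.} {\it Under the assumptions of the theorem, for every $p\ge1$ there is $c>0$ such that the following holds at level $m_*$ with probability tending to one. Every joint moment of order $p$ of the components of $\omega\psi$ and their conjugates has values under $\mu_1$ and $\mu_2$ that differ by at most $n^{-c}$.}

\medskip
To prove this, we call each of the four functions $\omega\psi_x$, $\omega\chi_x$, $\overline{\omega\psi_x}$, $\overline{\omega\chi_x}$ of $x$ a {\it field}. We also put $\rho=\sum_x|\omega\psi_x|^2=\sum_x|\omega\chi_x|^2$. By (7)--(9), every field $\varphi$ satisfies
\begin{equation}
\varphi'_x=\varphi_x+\xi^\#F_{xu}\varphi_u,\quad\sum_x\overline{F_{xu}}\,\varphi_x=\varphi^\vee_u,\quad\rho'=\rho+2\re\big(\xi\,\omega\psi_u\,\overline{\omega\chi_u}\big). \tag{18}
\end{equation}
For $\varphi=\omega\psi$ we have $\xi^\#=\xi$, $F_{xu}=S_{ux}$ and $\varphi^\vee=\omega\chi$. For $\varphi=\omega\chi$ we have $\xi^\#=\bar\xi$, $F_{xu}=\overline{S_{xu}}$ and $\varphi^\vee=\omega\psi$. The other two cases are the conjugates.

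A {\it pattern} $\alpha$ consists of integers $j,t\ge0$ with $j+2t=p$, a list of $j$ fields, and a partition of this list into $d$ blocks. Assign an open channel to each block, allowing repetitions, and let $x_i$ be the channel of the block that contains the $i$th field. Define
\begin{equation}
\M(x)=\int\rho^t\prod_{i=1}^j\big(\sqrt m\,\varphi^i_{x_i}\big)\,d(\mu_1-\mu_2),\qquad E_\alpha=m^{-d}\sum_{x\in B^d}|\M(x)|^2. \tag{19}
\end{equation}
A field is {\it single} if it is alone in its block. The {\it rank} of the pattern is $r=d+2t$. It is at most $p$, with equality exactly when all the fields are single. Let $E_r$ be the sum of $E_\alpha$ over the patterns of rank $r$, and let $E_*=\sum_rE_r$.

We claim that in a step from a level at which (17) holds,
\begin{equation}
\E_mE'_\alpha\le E_\alpha+\frac{\mathbf 1_{r<p}}m\big(-E_\alpha+C\lambda^2E_{r+1}\big)+C(\lambda/m)^{3/2}E_*, \tag{20}
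\end{equation}
where constants now depend on $p$. We call a quantity negligible if it is bounded by the last term.

Let $\tilde\M(x)$ be obtained by substituting (18) into (19). We keep the factors $\sqrt m$, and use the formula for $\varphi'_x$ also at $x=u$. Then
$$
E'_\alpha=(1-1/m)^{j-d}\,m^{-d}\sum_{x\in(B\setminus\{u\})^d}|\tilde\M(x)|^2.
$$
Expand the product in $\tilde\M$. Each term is a coefficient times an expression (19) of the same degree $p$, evaluated at channels taken from $x$ and $u$. Every field moved to $u$ contributes a factor $O(\sqrt{\lambda/m})$ to the coefficient, and every change of a factor $\rho$ contributes $O(1/m)$. The mean square of each expression over its channels is at most $E_*$, also when some channels are constrained to coincide.

It follows that the terms in which some block sits at $u$ contribute $(d/m)E_\alpha$ to the average of $m^{-d}\sum_{x\in B^d}|\tilde\M|^2$, up to a negligible amount. Removing them cancels the factor $(1-1/m)^{-d}$. In the expansion of $|\tilde\M|^2$, the terms linear in $\xi$ or $\bar\xi$ average to zero. All other corrections are negligible, except those in which exactly two fields are moved and no $\rho$ is changed.

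Write $\M_i$ and $\M_{il}$ for $\M$ with the field $i$, or the fields $i$ and $l$, moved to $u$. Up to a negligible amount, $\E_mE'_\alpha-(1-j/m)E_\alpha$ is then the average over $x,u,z_u$ of
$$
\sum_i|\xi|^2|F^i_{x_iu}|^2|\M_i|^2+\sum_{i\ne l}\xi_i^\#\overline{\xi_l^\#}F^i_{x_iu}\overline{F^l_{x_lu}}\M_i\overline{\M_l}+2\re\sum_{i<l}\xi_i^\#\xi_l^\#F^i_{x_iu}F^l_{x_lu}\M_{il}\overline{\M}.
$$
Here $\E_z|\xi|^2$ may be replaced by one. There are four kinds of terms.

First, take a term of the first sum in which $i$ is single. Then $\M_i$ does not depend on $x_i$, and the average of $|F^i_{x_iu}|^2$ over $x_i$ is $1/m$. The term equals $E_\alpha/m$.

Second, take a term of the other two sums in which one of the two fields is single. Average over the channel of that field first. By the middle identity in (18), this replaces its factor $F$ by $1/m$, and its unmoved occurrence by $\varphi^\vee_u$. The other factor $F$ is at most $\sqrt{\lambda/m}$, so the term is negligible.

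Third, suppose that no moved field is single and that, in the last sum, $\{i,l\}$ is not a whole block. Every expression with moved fields then has $d+1$ blocks. These terms are at most $C(\lambda/m)(E_{r+1}+\sqrt{E_\alpha E_{r+1}})$.

Fourth, suppose that $\{i,l\}$ is a whole block in the last sum. The term vanishes unless $\xi_i^\#\xi_l^\#=|\xi|^2$. In that case it is the average over the other channels of $2m^{-2}\re\langle\M,T\M\rangle$, where $\M$ is viewed as a function of the channel of the block and $T_{xu}=F^i_{xu}F^l_{xu}$. If the block is $|\omega\psi_x|^2$ or $|\omega\chi_x|^2$, then $T$ is $P$ or its transpose. The mean of $\M$ over $x$ then replaces the block by $\rho$, which raises the rank by one. By (17) the term is at most $(0.2E_\alpha+2E_{r+1})/m$. The only other possible blocks are $\omega\psi_x\,\omega\chi_x$ and its conjugate. For $\beta=1$ these equal $|\omega\psi_x|^2$. For $\beta=2$ the matrix $T$ is $Q$ or its transpose, and (17) gives the bound $0.2E_\alpha/m$.

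Let $j'$ be the number of fields that are not single. If $j'=0$, only the first two kinds occur and (20) follows. Otherwise $j'\ge2$, and up to a negligible amount the change of $E_\alpha$ is at most
$$
\frac1m\Big[-0.9\,j'E_\alpha+C\lambda\big(E_{r+1}+\sqrt{E_\alpha E_{r+1}}\big)\Big].
$$
This proves (20).

Now put $\eta=1/(8p)$ and $\Phi_m=\sum_rm^{-\eta(p-r)}E_r$. For $r<p$ the weight grows in one step by a factor at most $1+1/(2m)$, which the damping in (20) absorbs. Also $E_*\le m^{1/8}\Phi_m$. Therefore
$$
\E_m\Phi_{m-1}\le(1+C\lambda^2m^{-1-\eta})\Phi_m.
$$
The product of these factors over $m\ge m_*$ tends to one.

It remains to bound $\Phi$ at the initial level $n-\nu$. There the closed set is $W$, and by (17) the absolute row and column sums of $(U^{B_n})_{WW}$ are at most $\nu\sqrt{\lambda/n}\le n^{-1/5}$. By (7) the entries of $\psi$ and $\chi$ are at most $2\sqrt{\lambda/n}$, so $E_*\le C\lambda^p$. Also $\Gamma=\psi\psi^*=\chi\chi^*$ is within $Cn^{-1/5}$ of the identity in norm.

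For a pattern of rank $p$ with $j\ge1$, summing over the channels in (19) gives
$$
E_\alpha\le\iint\rho(\omega)^t\rho(\tilde\omega)^t\,|\omega\Gamma\tilde\omega^*|^j\,d(\mu_1+\mu_2)(\omega)\,d(\mu_1+\mu_2)(\tilde\omega)\le C\nu^{-1/2}.
$$
Here we used that $\omega\Gamma\tilde\omega^*$ has second moment $O(1/\nu)$ and that all moments of $\|\omega\|_2$ are bounded. For $j=0$ the same bound holds, because $\rho=\omega\Gamma\omega^*=1+O(\nu^{-1/2})$ in every moment under both distributions.

Hence $\Phi_{n-\nu}\le C\lambda^pn^{-\eta}$. Stopping when (17) fails and using Markov's inequality, we get $\Phi_{m_*}\le n^{-\eta/2}$ with probability tending to one. For $t=0$ and all fields single, $E_\alpha$ is exactly the sum of the squared differences of the corresponding moments. This proves Lemma 2.

\medskip
We can now prove (i). Choose the channels of $K$ independently and uniformly from $W$. They are distinct with probability tending to one, and in that case $K$ is a uniform list of distinct channels, independent of the phases. Put $B=B_{m_*}$.

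Block inversion gives $G_{KK}=(1-(U^{B\cup K})_{KK})^{-1}$. The set $B\cup K$ is a uniform set of size $m_*+k$, so by (17) the entries of $U^{B\cup K}$ tend to zero in probability. Thus $G_{KK}\to1$, and (10) shows that $H_{KK}-X\to0$ in probability, where
$$
X_{ab}=\omega_a\psi\,Z_BH_{BB}\bar Z_B\,\psi^*\omega_b^*,\qquad1\le a,b\le k,
$$
and the $\omega_a$ are independent with distribution $\mu_1$. Let $Y$ be the same matrix with $\mu_2$ in place of $\mu_1$. Its distribution is invariant under conjugation by $O(k)$ if $\beta=1$, and by $U(k)$ if $\beta=2$.

Condition on the phases and on the order of closing. With probability tending to one we have $\|H_{BB}\|\le m_*^2$, by (11). Likewise $\int\rho\,d\mu_2\le m_*$, because by (18) this integral is a nonnegative martingale that starts near one. Lemma 2 then shows that any fixed conditional moment of the entries of $X$ differs from that of $Y$ by at most $m_*^Cn^{-c}$, which tends to zero.

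Let $\|\cdot\|_{HS}$ denote the Hilbert--Schmidt norm, and let $\sigma^2$ be the conditional mean of $\|Y\|_{HS}^2$. Since $Y$ is quadratic in Gaussian variables, the $q$th conditional moment of $\|Y\|_{HS}$ is at most $(Cq\sigma)^q$. If $\sigma\ge1$, the agreement of second and fourth moments and the Paley--Zygmund inequality give $\|X\|_{HS}\ge\sigma/2$ with conditional probability bounded below. But $H_{KK}$ is tight by (10) and (11). Hence $\sigma$ is tight.

Distributions with the above moment bounds and with bounded $\sigma$ form a tight family, and their limits are determined by their moments. Consequently $\E f(X)-\E f(Y)\to0$ for every bounded continuous $f$. By (10), every limit distribution of $U^K$ is therefore invariant under conjugation by $O(k)$ or $U(k)$, respectively.

Every such limit is also invariant under $U^K\mapsto DU^KD$ for diagonal unitary $D$. For $\beta=1$, orthogonal and diagonal matrices generate $U(k)$. The limit is then a distribution on symmetric unitary matrices that is invariant under all unitary congruences, and this is the circular orthogonal ensemble. For $\beta=2$, the two invariances give invariance under left multiplication by $D^2$ and by all its conjugates. The limit is then Haar measure. This proves (i).

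\medskip
To prove (ii), we show that the eigenphases of $U$ near zero are reproduced by those of $U^K$ when $k$ is large. Let $\mathcal N(X,a)$ be the number of eigenvalues of a Hermitian matrix $X$ that exceed $a$. We claim that for $a,\delta>0$,
\begin{equation}
\lim_{k\to\infty}\limsup_{N\to\infty}\,\mathrm{Prob}\{\mathcal N(H/N,a)<\mathcal N(H_{KK}/k,a+5\delta)\}=0. \tag{21}
\end{equation}

Since the mean density of eigenphases is uniform, $\|H\|_{HS}/N$ is tight. Indeed, an eigenphase lies within $s/N$ of zero with probability at most $s$, and the others contribute at most $C/s$ to the mean of $\|H\|_{HS}^2/N^2$. Let $\mathsf H_k$ be the limit of $H_{KK}$ given by (i). For the same reason $\|\mathsf H_k\|_{HS}/k$ is tight uniformly in $k$.

Moreover $\Tr\mathsf H_k/k$ has the standard Cauchy distribution. To see this, note that for any $k\times k$ unitary $\mathsf U$ the function $z\mapsto k^{-1}\Tr[(1+z\mathsf U)(1-z\mathsf U)^{-1}]$ maps the disk into the right half plane, the circle into the imaginary axis, and $0$ to $1$. It therefore carries the uniform distribution to the Cauchy distribution, and the circular ensembles are invariant under $\mathsf U\mapsto z\mathsf U$.

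Given its spectrum, $\mathsf H_k$ has Haar distributed eigenvectors. Writing a uniform unit vector as a normalized Gaussian vector, and using polarization for the off-diagonal entries, we see that every entry has conditional fourth moment at most $C(\|\mathsf H_k\|_{HS}+|\Tr\mathsf H_k|)^4/k^4$. Let a superscript $R$ mean that each entry $h$ is replaced by $h\min(1,R/|h|)$. It follows that
\begin{equation}
\lim_{R\to\infty}\sup_k\,\mathrm{Prob}\{\|\mathsf H_k-\mathsf H_k^R\|_{HS}\ge\delta k\}=0. \tag{22}
\end{equation}

We now take $R$, then $R'>R$, then $k$, and finally $N$ large. Each of the following statements holds with probability as close to one as we wish.

By (i) and (22), $\|H_{KK}-H_{KK}^R\|_{HS}<\delta k$. Hence
$$
\mathcal N(H_{KK}/k,a+5\delta)\le\mathcal N(H^R_{KK}/k,a+4\delta).
$$
The quantities $\Tr(H^R/N)^j$ and $\|H^{R'}-H^R\|_{HS}^2/N^2$ are averages of bounded functions of a fixed number of channels. They therefore differ by $O(k^{-1/2})$ in probability from the corresponding quantities for the sample $K$. Now take a continuous $f$ lying between the indicator functions of $(a+4\delta,\infty)$ and $(a+3\delta,\infty)$, and approximate $f(x)/x^2$ by polynomials on $[-R,R]$. We obtain
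$$
\mathcal N(H^R_{KK}/k,a+4\delta)\le\mathcal N(H^R/N,a+3\delta),\qquad\|H^{R'}-H^R\|_{HS}\le2\delta N.
$$

A unit vector $v$ in the spectral subspace of $H^R/N$ above $a+3\delta$ has the form $H^Rv_1/N$ with $\|v_1\|_2\le1/a$. Thus $|v_x|\le R/(a\sqrt N)$, and
$$
\frac1N|\langle v,(H-H^{R'})v\rangle|\le\frac{R^2}{a^2R'}\,\frac{\|H\|_{HS}^2}{N^2}\le\delta.
$$
So $\langle v,Hv\rangle/N>a$ on this subspace, and the min-max principle gives (21). The same argument applies to $-H$.

Let $k$ tend to infinity sufficiently slowly with $N$. Pass to a subsequence along which the eigenphases of $U$ and of $U^K$, each scaled to unit density, converge jointly to point processes $\Xi$ and $\Xi'$. This is possible by (11). By (i), $\Xi'$ is $\mathrm{Sine}_\beta$ and has density one. By Fatou's lemma $\Xi$ has density at most one.

On the other hand, (21) says that almost surely $\Xi$ has at least as many points as $\Xi'$ in every interval $(0,s)$ or $(-s,0)$. Comparing expectations gives $\Xi=\Xi'$. The moments converge because of the bounds (11). This proves (ii).

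\medskip
For (iii), put $I_i=N|\phi(x_i)|^2$ and $\bar I=k^{-1}\sum_{i\le k}I_i$. Given $\phi$, the $I_i$ are independent and identically distributed with mean one. They also have mean one given the channels, so the event that two channels coincide can be neglected. For a given list $K$ of distinct channels and a bounded continuous $f$, we have
\begin{equation}
\E\Big[\bar I\,f\Big(\frac{I_1}{k\bar I},\dots,\frac{I_k}{k\bar I}\Big)\Big]=\E f(|c_1|^2,\dots,|c_k|^2), \tag{23}
\end{equation}
where $c$ is a uniformly chosen normalized eigenvector of $U^K$.

To see this, let $\Pi$ be the projection onto $K$ and consider $e^{i\alpha\Pi}U$ for $0\le\alpha<2\pi$. The distribution of its eigenvector intensities does not depend on $\alpha$. Its eigenphases can be chosen analytic in $\alpha$, and the derivative of each is the weight of its eigenvector on $K$. Average the left side of (23) over $\alpha$, and change variables from $\alpha$ to the eigenphase $\theta$. The result is $1/k$ times the mean sum of $f$ over the crossings of a uniform value $\theta$. Since $e^{-i\theta}U$ is distributed as $U$, we may take $\theta=0$. These crossings correspond exactly to the eigenvectors of $U^K$, with eigenvalue $e^{-i\alpha}$. This proves (23).

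By (i), the right side of (23) converges to its value for a uniform real or complex unit vector $c$. The case $k=2$ shows that $\limsup_N\E[I_1;I_2\le\delta I_1]$ tends to zero with $\delta$. Conditional independence gives $\E[I_1;I_2>\delta R]\le1/(\delta R)$. Together these bound $\E[I_1;I_1>R]$ and show that $I_1$ is uniformly integrable.

Consequently $\limsup_N\E|\bar I-1|\to0$ as $k\to\infty$. By (23), any fixed number of the $I_i$ therefore have the same limit as the corresponding variables $k|c_i|^2$ for large $k$. These become independent Porter--Thomas variables. The proof of the theorem is complete.

\medskip
We now come back to the kicked rotor (6). The matrices $P$ and $Q$ are circulant, with eigenvalues
$$
\hat P(q)=\frac1N\sum_\vartheta e^{-iw[V(\vartheta+q)-V(\vartheta)]},\qquad\hat Q(q)=\frac1N\sum_\vartheta e^{-iw[V(\vartheta)-V(q-\vartheta)]},
$$
where $q\in(-\pi,\pi]$ is a multiple of $2\pi/N$. By a shift of contour, the $l$th Fourier coefficient of either summand is at most $e^{Cw-|l|}$. For $w\le c_VN$ the sums therefore differ from the corresponding integrals by $O(e^{-N/2})$.

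The functions $[V(\cdot+q)-V]/q$ for $|q|\le\pi$, with $V'$ at $q=0$, form a compact family of nonconstant trigonometric polynomials. Van der Corput's lemma and compactness give, for some $0<c<1$,
$$
|\hat P(q)|\le C(1+w|q|)^{-c},\qquad1-\re\hat P(q)\ge c\min(1,w^2q^2).
$$
Taking Fourier transforms in (3), we find
$$
\frac1g\le\frac1N+\frac1N\sum_{q\ne0}\frac{|\hat P(q)|}{1-\re\hat P(q)}\le C\Big(\frac N{w^2}+w^{-c}\Big).
$$
So $g\ge(\ln N)^{12}$ for large $N$ in the stated range. If $V$ is even, $S$ is symmetric. If $V$ has no axis of symmetry, the functions $V-V(q-\cdot)$ form another compact family of nonconstant trigonometric polynomials. Then $\hat Q\to0$ uniformly and $\tau\ge N/2$. This proves the corollary.

We note briefly that the hypothesis can also be checked from a spectral gap. Suppose that $P_{xy}\le\epsilon$, and that $L=1-\re P$ is at least $\gamma$ on vectors of zero sum. On these vectors $L^{-1}=1+\re P+(\re P)L^{-1}(\re P)$, which gives $g\ge\gamma/(3\epsilon)$. For symmetric matrices with entries $O(N^{-1/2})$, the theorem thus applies as soon as $N\gamma\ge(\ln N)^{13}$. For this class, that is Tanner's criterion \cite{Tanner} up to the logarithm. It covers in particular the discrete Fourier transform, for which $g=N$.

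In summary, we have shown that one random phase per channel is enough to produce Dyson's statistics and extended eigenvectors. The conditions are that the classical conductance exceed a power of $\ln N$, and that time reversal symmetry be either exact or broken to a similar degree. The power $12$ has not been optimized. The argument needs independent uniform phases, and the condition on $g$ forces each channel to be coupled to many others. It therefore does not cover the rotor with deterministic phases or graphs of bounded degree. It also leaves open the crossover towards Poisson statistics that is expected when $g$ becomes of order one.

\end{document}
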